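\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathrm E\,}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{ML and Sliding-Window Decoding of Generic Quasi-Cyclic LDPC Codes Over the BEC:\\
An Exponentially Small Gap to Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum-likelihood (ML) decoding over the binary erasure channel is analyzed for quasi-cyclic low-density parity-check codes defined by a full $J\times K$ array of $M\times M$ circulant permutation matrices. It is assumed that $K$ is large, that $\beta\le J/K<1$ for a fixed $\beta>0$, and that the circulant shifts are generic. Uniformly random shifts are generic with probability at least $1-2^{2K^3}/M$, and an explicit choice is generic for every $M\ge 2^{2K^3}$. It is proved that, for all erasure probabilities up to $J/K-e^{-cK}$, the bit error rate is at most $\exp(-e^{cK})$ and the frame error rate is at most $M\exp(-e^{cK})$, where $c=c(\beta)>0$. Thus, for $M$ up to a doubly exponential function of $K$, the block decoding threshold is exponentially close to capacity, as it is for unstructured regular ensembles. For design rates bounded away from $0$ and $1$, the gap is optimal up to the value of $c$. The same bounds hold for one pass of the wrap-around sliding-window ML decoder, provided that the window is $2^{K+2}JK$ times as long as the largest shift. The proof shows that a generic monomial parity-check matrix can simulate linear circuits of size proportional to $K$, and constructs such a circuit with nearly ideal erasure performance.
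\end{abstract}

\section{Introduction}

On the binary erasure channel (BEC), maximum-likelihood (ML) decoding of a linear code succeeds exactly when the erased columns of the parity-check matrix are linearly independent. This makes the BEC a convenient model for measuring how much a structural constraint on the matrix costs.

For sparsity the cost is well understood. The ML threshold of random $(J,K)$-regular low-density parity-check (LDPC) codes of a fixed rate approaches the capacity limit $J/K$ exponentially fast in the row weight $K$, and faster convergence is impossible \cite{gallager,sason}. In particular, Bocharova \emph{et al.} \cite[Sec.~VII]{bocharova} use a rank estimate to bound the block threshold from below by the root of
\begin{equation}\label{eq:source}
\varepsilon=\frac JK\left[1-\log_2\left(1+(1-\varepsilon)^K\right)\right].
\end{equation}

The codes used in practice obey a second constraint: they are quasi-cyclic (QC). The basic $(J,K)$-regular QC LDPC code is given by a $J\times K$ array of circulant permutation matrices of size $M$, and is described by only $JK$ integers \cite{fossorier}. The sliding-window near-ML (SWML) decoder of \cite{bocharova} is designed for QC codes and has complexity linear in the length. Its simulated performance is compared there with bounds and thresholds for unstructured ensembles, and the authors point out that these ignore the QC constraint. This leaves two questions. Does the exponentially small gap survive the QC constraint? If it does, can the SWML decoder attain it?

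The usual tools do not answer these questions. The girth of a full array with $J\ge2$ is at most $12$ \cite{fossorier}, so density evolution and the threshold saturation theorem \cite{kru} do not apply. The ensemble has only $M^{JK}$ members, and the probability that a word is a codeword is not determined by its weight. The minimum distance is at most $(J+1)!$ for every $M$ \cite{mackay,smarandache}. Symmetry arguments prove that several algebraic families achieve capacity \cite{rm}, but their bound on the gap decays only as the inverse logarithm of the length.

Simulations have nevertheless been encouraging. Cunche \emph{et al.} \cite{cunche} observed nearly ideal ML performance of QC repeat-accumulate codes with random shifts. Achlioptas \emph{et al.} \cite{achlioptas} observed threshold saturation for time-invariant LDPC convolutional codes with large memory, and bounded their stopping sets. Recently, Kasai \cite{kasai} proved that random or widely separated shifts attain the distance $(J+1)!$ for large $M$. Like that work, we replace the circulants by independent indeterminates. We are not aware of an earlier exponential bound on the gap to capacity of these codes.

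In this paper, both questions are answered affirmatively for large $K$ and generic shifts. If $\beta\le J/K<1$, then the bit and frame error rates satisfy
\[
P_b\le \exp(-e^{cK}),\qquad P_e\le M\exp(-e^{cK})\qquad\text{for all }\varepsilon\le J/K-e^{-cK},
\]
where $c=c(\beta)>0$. This holds under ML decoding (Theorem~\ref{th:main}) and under SWML decoding with a long enough window (Theorem~\ref{th:swml}). Almost all shifts are generic once $M\gg2^{2K^3}$. The result is asymptotic: $c$ is not optimized, and nothing is claimed for small degrees or for circulant sizes used in practice.

The proof rests on a simulation principle. In terms of the expected rank of the erased columns, a generic monomial matrix is at least as good as a matrix built from any linear circuit with a small constant times $K$ shifts. We can therefore analyze a circuit of our own design, which takes no part in encoding or decoding. The circuit has three parts. The first equalizes the numbers of erasures at different times. The second cancels the remaining surplus erasures against unused checks. The third removes the rare erasure clusters that survive.

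Several ingredients have known origins. Normalized ranks over group algebras are studied in \cite{elek}, and the simulation is modeled on Valiant's representation of formulas by determinants \cite{valiant}. The first part of the circuit resembles load balancing by dimension exchange \cite{cybenko}. The second extends the erasure polarization step \cite{arikan} and is analyzed by an isolation argument \cite{mvv}. The third uses cluster counting as in \cite{kovalev}.

Section~\ref{sec:prelim} defines the codes, and Section~\ref{sec:rank} develops the simulation principle. Lower and upper bounds on the error probability are given in Section~\ref{sec:bounds}. Sliding-window decoding and thresholds are treated in Sections~\ref{sec:swml} and~\ref{sec:thr}, and Section~\ref{sec:concl} lists open questions. The circuit is constructed and analyzed in Appendices~A and~B.

\section{Preliminaries}\label{sec:prelim}

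Write $[q]=\{1,\dots,q\}$, with $[q]=\emptyset$ for $q\le0$, and $x_\pm=\max\{\pm x,0\}$. Throughout, $\beta\in(0,1)$ is fixed and
\[
\beta K\le J<K .
\]
The positive constants $c,c_0,c_1$, the constants in $O(\cdot)$ and $\Omega(\cdot)$, and the meaning of ``large $K$'' depend only on $\beta$.

Let $a=(a_{jk})$ be a $J\times K$ integer matrix of \emph{shifts}. The binary QC LDPC code with circulant size $M$ has positions $(t,k)\in\Z_M\times[K]$ and checks $(t,j)\in\Z_M\times[J]$. The check $(t,j)$ involves the positions $(t-a_{jk},k)$, $k\in[K]$. Denote the parity-check matrix by $H$. The rate is at least the design rate $1-J/K$.

On the BEC with erasure probability $\varepsilon$, the ML decoder fails to recover a bit if and only if some codeword supported on the erased positions is nonzero at that bit. The bit error rate $P_b$ is the expected fraction of unrecovered bits. The frame error rate $P_e$ is the probability that there is such a bit.

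Let $Q=\{-2^K,\dots,2^K\}^{J\times K}$ and $\langle a,g\rangle=\sum_{j,k}a_{jk}g_{jk}$. We call the shifts \emph{generic} (for $M$) if the map $g\mapsto\langle a,g\rangle\bmod M$ is injective on $Q$.

\begin{lemma}\label{lem:generic}
Independent shifts that are uniform on $\{0,\dots,\mu\}$, where $\mu<M$, are generic with probability at least $1-2^{2K^3}/(\mu+1)$. The shifts $a_{jk}=(2^{K+1}+1)^{(j-1)K+k-1}$ are generic for every $M\ge2^{2K^3}$.
\end{lemma}

\begin{IEEEproof}
There are at most $2^{(K+3)JK}$ nonzero differences $z$ of points of $Q$. Choose $z_{jk}\ne0$ and fix all shifts except $a_{jk}$. The congruence $\langle a,z\rangle\equiv0$ then has at most $|z_{jk}|\le2^{K+1}$ solutions $a_{jk}$ modulo $M$. The first claim follows from the union bound and $(K+3)(JK+1)\le2K^3$. For the explicit shifts, $\langle a,g\rangle$ runs through $|Q|\le2^{2K^3}$ consecutive integers.
\end{IEEEproof}

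\section{Rank density of polynomial matrices}\label{sec:rank}

\subsection{Definition and basic properties}

We work over $\F=\F_2(\tau_1,\tau_2,\dots)$, which does not change the rank of a binary matrix. A \emph{new scalar} is one of the $\tau_i$ that has not been used before. Let $\F[\Z^d]$ be the ring of Laurent polynomials in $x_1,\dots,x_d$, with monomials $x^g$. We call the points $g\in\Z^d$ \emph{sites}.

Let $\Phi$ be a matrix over $\F[\Z^d]$ with columns $\Phi_1,\dots,\Phi_q$. Let the erased sets $I_g\subseteq[q]$, $g\in\Z^d$, be independent with a common law $\nu$. Define
\[
U_\Lambda=\operatorname{span}_\F\{x^g\Phi_k:\ g\in\Lambda,\ k\in I_g\},\qquad
\rho(\Phi,\nu)=\inf_\Lambda\frac{\E\dim U_\Lambda}{|\Lambda|},
\]
where the infimum is over finite nonempty $\Lambda\subset\Z^d$. We call $\rho$ the \emph{rank density}. If each column is erased independently with probability $\varepsilon$, we write $\rho(\Phi,\varepsilon)$ and define the \emph{kernel density}
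\[
\kappa(\Phi,\varepsilon)=\varepsilon q-\rho(\Phi,\varepsilon).
\]
For every finite $\Lambda$, the space of linear dependencies among the erased columns at the sites of $\Lambda$ has expected dimension at most $\kappa|\Lambda|$.

\begin{lemma}\label{lem:basic}
The rank density has the following properties.
\begin{itemize}
\item[a)] It is the limit of $\E\dim U_\Lambda/|\Lambda|$ along growing cubes $\Lambda$.
\item[b)] It is unchanged by invertible row operations over $\F[\Z^d]$, by automorphisms of $\Z^d$, and by adjoining variables that do not occur in $\Phi$.
\item[c)] It does not increase when a value is substituted for a scalar $\tau_i$ in which $\Phi$ is polynomial.
\item[d)] For any coupling of $I\sim\nu$ and $I'\sim\nu'$, we have $\rho(\Phi,\nu)\ge\rho(\Phi,\nu')-\E|I'\setminus I|$.
\item[e)] Let the columns be erased independently under $\nu$, possibly with different probabilities. Split the variables into two lists $x$ and $y$, and let $\Phi(x,y)$ be polynomial in $x$. Then $\rho(\Phi(x,y),\nu)\ge\rho(\Phi(\alpha,y),\nu)$ for every list $\alpha$ of elements of $\F$.
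\end{itemize}
\end{lemma}

\begin{IEEEproof}
Part a) is an instance of the infimum rule for submodular functions \cite{dfr}. Order $\Z^d$ lexicographically, and let $\rho^*$ be the expected dimension that site $0$ adds to the span of all preceding sites. If the sites of a finite $\Lambda$ are added in order, each adds on average at least $\rho^*$. A site far from the complement of $\Lambda$ adds at most $\rho^*+o(1)$, by dominated convergence. Hence the infimum and the limit both equal $\rho^*$. Parts b)--d) follow from the corresponding facts about finite matrices.

For e), take cubes $\Lambda$ and $\Lambda'$ of exponents of $x$ and $y$. First suppose that, for each $h\in\Lambda'$ and each $k$, one random bit erases all the columns $x^gy^h\Phi_k$, $g\in\Lambda$, together. If some vectors $y^h\Phi_k(\alpha,y)$ are independent over $\F$, a nonzero minor shows that the corresponding vectors $y^h\Phi_k(x,y)$ are independent over $\F[x]$. All their multiples by the $x^g$ are then independent over $\F$. The expected rank is therefore at least $|\Lambda||\Lambda'|\rho(\Phi(\alpha,y),\nu)$.

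Now split a class of columns with a common bit into two classes with independent bits. Given the other bits, the rank $r$ as a function of these two satisfies $r(0,1)+r(1,0)\ge r(0,0)+r(1,1)$, by submodularity. So the splitting does not decrease the expected rank. Finitely many splittings give independent erasures, and a) completes the proof.
\end{IEEEproof}

By a), $\kappa(\Phi,\varepsilon)$ is nondecreasing in $\varepsilon$. Our main object is the $J\times K$ \emph{generic matrix}
\[
G=(x_{jk}),
\]
whose entries are $JK$ distinct variables. By b), it has the same rank density as $(x_{jk}y^{b_{jk}})$, for any monomials $y^{b_{jk}}$ in further variables. Then e) gives
\begin{equation}\label{eq:dom}
\rho(G,\varepsilon)\ge\rho\big((\alpha_{jk}y^{b_{jk}}),\varepsilon\big)
\end{equation}
for all $\alpha_{jk}\in\F$, zeros included.

\subsection{Leading positions}

The coordinates of $\F[\Z^d]^{q}$ over $\F$ are the pairs $(i,g)\in[q]\times\Z^d$. Order them first by $i$ and then lexicographically by $g$. The \emph{leading positions} of a subspace are the first nonzero coordinates of its nonzero vectors. For a finite-dimensional subspace, their number is the dimension.

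\begin{lemma}\label{lem:lead}
Let $U$ be the span of all erased columns $x^g\Psi_k$ of a matrix $\Psi$ under the law $\nu$. Let $I'_g$ be the set of $i$ such that $(i,g)$ is a leading position of $U$, and let $\nu'$ be the law of $I'_0$.
\begin{itemize}
\item[a)] The rank density of the first $i$ rows of $\Psi$ equals $\E|I'_0\cap[i]|$.
\item[b)] Let $\Phi$ be a matrix in variables $y$ disjoint from those of $\Psi$, with one column for each row of $\Psi$. Let $\Gamma$ be a diagonal matrix of new scalars. Then $\rho(\Phi\Gamma\Psi,\nu)\ge\rho(\Phi,\nu')$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Define $I^\Lambda_g$ in the same way from $U_\Lambda$. These sets increase to $I'_g$ as $\Lambda$ increases to $\Z^d$, and they are empty for $g$ outside a bounded neighborhood of $\Lambda$. By translation invariance, for growing cubes,
\begin{equation}\label{eq:approx}
\E\sum_{g\in\Lambda}|I'_g\setminus I_g^\Lambda|+\E\sum_{g\notin\Lambda}|I^\Lambda_g|=o(|\Lambda|).
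\end{equation}
The sum $\sum_g|I_g^\Lambda\cap[i]|$ is the dimension of the projection of $U_\Lambda$ on the first $i$ rows. This proves a).

For b), let $\Lambda'$ be a cube of exponents of $y$. The erased columns of $\Phi\Gamma\Psi$ in $\Lambda\times\Lambda'$ span $\Phi\Gamma V$, where $V=\bigoplus_{h\in\Lambda'}y^hU_\Lambda^h$ and the $U^h_\Lambda$ are independent copies of $U_\Lambda$. Number the finitely many relevant sites $g$ in increasing order by $n(g)\in\{0,\dots,N-1\}$. Specialize $\Gamma$ to $\operatorname{diag}(\tau^{Ni})$ for a new scalar $\tau$. This does not increase the dimension. In addition, multiply each coordinate $(i,g,h)$ by $\tau^{n(g)}$. This commutes with $\Phi$, so it preserves the dimension of the image.

The total exponent $Ni+n(g)$ increases strictly with $(i,g)$. Take a basis of each $U_\Lambda^h$ with distinct leading positions. After the scaling, and after division by a power of $\tau$, each basis vector becomes the unit vector at its leading position plus a multiple of $\tau$. Setting $\tau=0$ gives
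\[
\dim\Phi\Gamma V\ge\sum_{g\in\Lambda}\dim\operatorname{span}\{y^h\Phi_i:\ h\in\Lambda',\ i\in I_g^{\Lambda,h}\}.
\]
By (\ref{eq:approx}), replacing the sets $I_g^{\Lambda,h}$ by their limits changes the expectation by $o(|\Lambda|)|\Lambda'|$. For fixed $g$, the limits are independent over $h$ and have law $\nu'$. So each term has expectation at least $|\Lambda'|\rho(\Phi,\nu')$ after the replacement, and Lemma~\ref{lem:basic}a) gives the claim.
\end{IEEEproof}

\subsection{Simulation of circuits}

A \emph{circuit} with $L$ gates is a sequence of row vectors $\theta_1,\dots,\theta_L\in\F[\Z^d]^q$. Each $\theta_l$ is either an \emph{input gate}, which is any row of $q$ monomials, or a \emph{shift gate}
\begin{equation}\label{eq:gate}
\theta_l=y^b\Big(\lambda+\sum_{l'<l}\alpha_{l'}\theta_{l'}\Big),\qquad \lambda\in\F^q,\quad\alpha_{l'}\in\F,
\end{equation}
where $y^b$ is a monomial. The circuit \emph{computes} a matrix if every row of the matrix has the form $\lambda+\sum_l\alpha_l\theta_l$ with constant $\lambda$ and $\alpha_l$. Constant matrices need no gates. A circuit is \emph{plain} if it has only shift gates. If $\Phi$ and $\Psi$ have plain circuits with $L$ and $L'$ gates, then $\Phi\Psi$ has one with $L+L'$ gates.

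Split $[K]$ into two sets $\mathcal K_1,\mathcal K_2$ of size at least $\lfloor K/2\rfloor$.

\begin{lemma}\label{lem:sim}
Let $u_1,\dots,u_L\in\F^K$ be supported on $\mathcal K_1$, and let $w_1,\dots,w_L\in\F^K$ be supported on $\mathcal K_2$. Let $\Theta$ be a $(J-2L)\times K$ matrix computed by a circuit with at most $L$ gates. If $B$ consists of the rows $u_l$, the rows $w_l$, and the rows of $\Theta$, in this order, then $\kappa(G,\varepsilon)\le\kappa(B,\varepsilon)$ for all $\varepsilon$.
\end{lemma}

\begin{IEEEproof}
Pad the circuit to $L$ gates, and let $\sigma$ be a new scalar. To each gate we assign two rows and a constant vector $\pi_l$.
\begin{itemize}
\item For a shift gate (\ref{eq:gate}), the rows are $u_l+\sigma\lambda+\sum_{l'<l}\alpha_{l'}\pi_{l'}$ and $w_l+y^bu_l$, and $\pi_l=w_l$.
\item For an input gate, write $\theta_l=\theta'+\theta''$ with supports in $\mathcal K_1$ and $\mathcal K_2$, respectively. The rows are $u_l+\sigma\theta''$ and $w_l+\sigma\theta'$, and $\pi_l=u_l+w_l$.
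\end{itemize}
To a row $\lambda+\sum_l\alpha_l\theta_l$ of $\Theta$ we assign the constant row $\lambda+\sigma^{-1}\sum_l\alpha_l\pi_l$. Since $\mathcal K_1$ and $\mathcal K_2$ are disjoint, every entry of the resulting $J\times K$ matrix is a scalar times a monomial. Thus (\ref{eq:dom}) applies to it.

We claim that invertible row operations bring the rows of gate $l$ to the form $u_l+\sigma(\cdots)$ and $w_l+\sigma(\cdots)$, with brackets free of $\sigma$, and that $\pi_l+\sigma\theta_l$ is a combination of these two rows. For an input gate this already holds. For a shift gate, by induction we may add $\sum_{l'<l}\alpha_{l'}(\pi_{l'}+\sigma\theta_{l'})$ to the first row, which gives $u_l+\sigma y^{-b}\theta_l$. Adding $y^b$ times this to the second row gives $w_l+\sigma\theta_l$.

Finally, adding $\sigma^{-1}\sum_l\alpha_l(\pi_l+\sigma\theta_l)$ turns each remaining row into the corresponding row of $\Theta$. The matrix is now polynomial in $\sigma$ and equals $B$ at $\sigma=0$, up to the order of the rows. Parts b) and c) of Lemma~\ref{lem:basic} finish the proof.
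\end{IEEEproof}

\section{Error probability bounds on the BEC}\label{sec:bounds}

\subsection{Lower bounds}

We first record two known obstructions. One is that some checks see no erasure \cite{gallager,sason}, and the other is the bounded distance \cite{mackay,smarandache}.

\begin{theorem}\label{th:lower}
For all shifts, $P_b\ge\varepsilon^{(J+1)!}/K$. Moreover, if
$\eta=\varepsilon-\frac JK+\frac JK(1-\varepsilon)^K$ is positive, then $P_b\ge\eta$ and $P_e\ge1-\exp(-2\eta^2KM)$. The last two bounds hold for every $JM\times KM$ parity-check matrix with row weights at most $K$.
\end{theorem}

\begin{IEEEproof}
The cyclic shifts of a nonzero codeword of weight at most $(J+1)!$ cover at least $M$ positions, which gives the first bound. The rank of the erased columns is at most the number of checks that involve an erasure. Hence the space of codewords supported on the erasures has expected dimension at least $\eta KM$. This dimension is at most the number of unrecovered bits. It changes by at most one when one position is altered, so the bounded differences inequality \cite{mcdiarmid} gives the bound on $P_e$.
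\end{IEEEproof}

\subsection{Upper bounds for the generic matrix}

The next lemma provides a circuit that is nearly perfect at the capacity limit $\varepsilon=J/K$.

\begin{lemma}\label{lem:A}
Let $K$ be large and $L=\lfloor\beta K/8\rfloor$. There is a $J\times K$ matrix $A$ of the form described in Lemma~\ref{lem:sim}, whose circuit has at most $L/2$ gates, such that
\[
\kappa(A,J/K)\le e^{-c_1K}.
\]
For all $\varepsilon\ge\beta/2$, the first $2L$ rows of $A$ have rank density at least $2L-e^{-c_1K}$.
\end{lemma}

\begin{IEEEproof}
See Appendix~A.
\end{IEEEproof}

In particular, $\rho(G,J/K)\ge J-e^{-c_1K}$. With the remaining gates, an exponentially small decrease of $\varepsilon$ makes the kernel density doubly exponentially small.

\begin{theorem}\label{th:kernel}
For large $K$ there is a $\gamma$ with $2^{-K/4}\le\gamma\le e^{-c_0K}$ such that
\[
\kappa(G,J/K-\gamma)\le\exp(-\gamma^{-2}).
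\]
\end{theorem}

\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

\subsection{Upper bounds for QC LDPC codes}

\begin{theorem}\label{th:main}
For every $\beta\in(0,1)$ there are $c>0$ and $K_0$ with the following property. Let $K\ge K_0$ and $\beta K\le J<K$, and let the shifts be generic for $M$. Then, for all $\varepsilon\le J/K-e^{-cK}$, ML decoding gives
\begin{equation}\label{eq:main}
P_b\le\exp(-e^{cK}),\qquad P_e\le M\exp(-e^{cK}).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Regard $G$ as an infinite binary parity-check matrix with positions $(g,k)\in\Z^{J\times K}\times[K]$. Its check $(g,j)$ involves the positions $(g-e_{jk},k)$, where the $e_{jk}$ are the unit vectors. The sites involved in one check are within distance $1$ of each other in the maximum norm. A \emph{local codeword} is a binary word on $Q\times[K]$ that satisfies all checks contained in $Q\times[K]$.

Fix $t\in\Z_M$. The map $(g,k)\mapsto(t+\langle a,g\rangle,k)$ is injective on $Q\times[K]$, and it carries each of these checks onto a check of $H$. So codewords pull back to local codewords, and the erasures pull back to a set $I$ of independent erasures of probability $\varepsilon$. Let $p$ be the probability that some local codeword supported on $I$ is nonzero at site $0$. All $K$ bits $(t,k)$ are recovered with probability at least $1-p$. Hence $P_b\le p$ and $P_e\le Mp$.

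Take $\gamma$ from Theorem~\ref{th:kernel} and put $c=c_0/2$, so that $\varepsilon\le J/K-2\gamma$ for large $K$. Generate $I$ in two steps. First erase a set $I_1$ with erasure probability $J/K-\gamma$. Then restore each position of $I_1$ independently with the appropriate probability, which is at least $\gamma$. Let $\mathcal E$ be the event that the columns of $G$ indexed by $I_1$ are linearly independent. By Theorem~\ref{th:kernel} and Markov's inequality, $\mathcal E$ fails with probability at most $|Q|\exp(-\gamma^{-2})$. Fix $I_1$ for which $\mathcal E$ holds.

For $0\le r\le2^K$, let $Q_r\subseteq Q$ be the cube of radius $r$. Consider the local codewords that are supported on $I_1$ and vanish at the restored positions outside $Q_r$. Let $Z_r$ be the space of their restrictions to $Q_r$. Suppose that $r\ge1$ and that a word of $Z_r$ vanishes on the shell $Q_r\setminus Q_{r-1}$. Every check that meets $Q_{r-1}$ lies in $Q_r$, so the word, extended by zeros, satisfies all checks of $G$. By $\mathcal E$ it is zero. Thus $Z_r$ has an information set consisting of positions of $I_1$ in the shell.

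This set can be chosen using only the restorations outside $Q_r$. The space $Z_{r-1}$ consists of restrictions of those words of $Z_r$ that vanish at the restored positions of the shell. Each restored position of the information set removes one dimension. Therefore $\E\dim Z_{r-1}\le(1-\gamma)\E\dim Z_r$, and
\[
\Pr(Z_0\ne0)\le K|Q|\exp(-\gamma2^K).
\]
If $Z_0=0$, every local codeword supported on $I$ vanishes at site $0$. Since $|Q|\le2^{2K^3}$ and $\gamma2^K\ge\gamma^{-2}$, for large $K$ we obtain
\[
p\le(K+1)2^{2K^3}\exp(-\gamma^{-2})\le\exp(-e^{cK}).
\]
\end{IEEEproof}

\section{Sliding-window decoding of QC LDPC codes}\label{sec:swml}

Let $0\le a_{jk}\le\mu$, so that the code is a tail-biting version of a convolutional code with syndrome memory at most $\mu$. The SWML decoder of \cite{bocharova} uses a window of $W$ cyclically consecutive times. It takes the checks $(t,j)$ for which $t-\mu,\dots,t$ lie in the window, and fills in every erased bit that these checks determine. The window then moves on. We let it move by one time unit, so one pass consists of $M$ window positions.

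\begin{theorem}\label{th:swml}
Under the assumptions of Theorem~\ref{th:main}, let $0\le a_{jk}\le\mu$ and $2^{K+2}JK\mu\le W\le M$. Then (\ref{eq:main}) holds for SWML decoding after one pass, which takes $O(M(KW)^3)$ binary operations.
\end{theorem}

\begin{IEEEproof}
The proof of Theorem~\ref{th:main} recovers the bits at time $t$ using only the images of checks contained in $Q\times[K]$. Since $|\langle a,g\rangle|\le2^KJK\mu$ on $Q$, all these checks belong to the window centered at $t$. Bits recovered earlier can only help. Each window position requires one Gaussian elimination on at most $KW$ unknowns.
\end{IEEEproof}

For the explicit shifts of Lemma~\ref{lem:generic}, one can take $W=2^{O(K^3)}$ independently of $M$. The same is true, with probability at least $1-2^{-K^3}$, for random shifts with $\mu=2^{3K^3}$. In both cases the decoding complexity is linear in $M$.

\section{Thresholds}\label{sec:thr}

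A block threshold cannot be defined by letting $M\to\infty$ with $J$ and $K$ fixed. Indeed, a minimum-weight codeword has at least $M/((J+1)!)^2$ pairwise disjoint cyclic shifts, so $P_e\to1$ for every $\varepsilon>0$. We therefore define the threshold $\varepsilon^*$ of a given code as the erasure probability at which ML decoding has $P_e=1/2$.

\begin{corollary}\label{cor:thr}
Let $\beta\le J/K\le1-\beta$, let $K$ be large, and let the shifts be generic for some $M\le\frac12\exp(e^{cK})$. Then
\[
\tfrac12\beta^{K+1}\le\frac JK-\varepsilon^*\le e^{-cK}.
\]
\end{corollary}

\begin{IEEEproof}
The upper bound follows from Theorem~\ref{th:main}. At $\varepsilon=J/K-\beta^{K+1}/2$, Theorem~\ref{th:lower} applies with $\eta\ge\beta^{K+1}/2$. Genericity forces $M\ge|Q|\ge2^{\beta K^3}$, so $P_e>1/2$ for large $K$.
\end{IEEEproof}

Thus the gap is $e^{-\Theta(K)}$, as it is for the root of (\ref{eq:source}). For a fixed rational design rate, a threshold within $\delta$ of capacity is obtained with row weight $K=O(\log(1/\delta))$. This is the least order possible for any linear code \cite{sason}. The code is specified by $O(\log^2(1/\delta))$ shifts. Its length and its SWML complexity per bit can both be taken to be $\exp(O(\log^3(1/\delta)))$.

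\section{Conclusion}\label{sec:concl}

For large degrees and generic shifts, the QC constraint preserves the exponential convergence of the ML erasure threshold to capacity, up to doubly exponential circulant sizes. A sliding-window decoder attains this performance. Three questions remain open. The first is whether the exponent of the gap equals that of unstructured ensembles. The second is whether circulants of size $2^{O(K)}$ suffice, which would make the length polynomial in the inverse gap. The third is whether the gap is exponentially small on other symmetric channels, where the specialization argument of Lemma~\ref{lem:basic} is not available.

\section*{Appendix~A}
\subsection*{Proof of Lemma~\ref{lem:A}}

Put $m=J-2L$, $q=K-2L$, and $T=\lfloor L/70\rfloor$. Note that $q\ge m+1$, and that $m$ and $T$ are $\Omega(K)$. For an integer random variable $X\le q-m$, let $\nu_X$ be the law of the set $[m+X]$. Thus $X$ is the surplus of erasures over checks at a site. Define
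\[
\Delta_r(X)=\inf_\Phi\,\big(m-\rho(\Phi,\nu_X)\big),
\]
where $\Phi$ ranges over the $m\times q$ matrices, in any number of variables, that have a plain circuit with at most $r$ gates. The choice $\Phi=(\mathrm{Id}_m\ 0)$ and Lemma~\ref{lem:basic}d) give, for any coupling,
\begin{equation}\label{eq:A1}
\Delta_0(X)\le\E X_-,\qquad\Delta_r(X)\le\Delta_r(X')+\E(X'-X)_+.
\end{equation}

Let $\Psi$ be a $q\times q$ matrix with a plain circuit of $r'$ gates. Let $m+X'=|I'_0|$ be its number of leading positions at a site under $\nu_X$, in the notation of Lemma~\ref{lem:lead}. Then
\begin{equation}\label{eq:A2}
\Delta_{r+r'}(X)\le\Delta_r(X').
\end{equation}
To see this, let $S$ be a $q\times q$ matrix of new scalars. All its minors are nonzero, so the span of any $i$ of its columns has leading positions $[i]$. For $\Phi$ in variables disjoint from those of $\Psi$, two applications of Lemma~\ref{lem:lead}b) give
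\[
\rho(\Phi\Gamma'S\Gamma\Psi,\nu_X)\ge\rho(\Phi\Gamma'S,\nu')\ge\rho(\Phi,\nu_{X'}).
\]

We start from $X_0=N-J$, where $N$ is binomial with parameters $K$ and $J/K$.

\medskip
\noindent\emph{Step 1: Equalizing the numbers of erasures.}
For $i\in\{0,1\}$, let $\Psi$ multiply coordinate $m+i$ by a new variable and fix the other coordinates. This takes one gate. A site gives away its erasure in this coordinate, if it has one, and receives that of an independent site. By (\ref{eq:A1}) and (\ref{eq:A2}), we have $\Delta_{r+1}(X)\le\Delta_r(X')$ for
\[
X'=X-\mathbf 1\{X\ge i\}+\xi,
\]
where $\xi$ is an independent Bernoulli variable with mean $p=\Pr(X\ge i)$. We call this an \emph{$i$-exchange}. The reflection $X\mapsto-X$ swaps the two kinds of exchange.

Let $\varphi$ be convex, so that $\nabla\varphi(x)=\varphi(x)-\varphi(x-1)$ is nondecreasing. Then
\begin{equation}\label{eq:convex}
\E\varphi(X')-\E\varphi(X)=p\,\E[\nabla\varphi(X+1);X<i]-(1-p)\,\E[\nabla\varphi(X);X\ge i]\le0,
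\end{equation}
as follows by comparing both increments with $\nabla\varphi(i)$. In particular, the mean stays zero and $|X|\le K$ is preserved.

For $\varphi(x)=x^2$ and $i=1$, the difference in (\ref{eq:convex}) equals $2p(1-p)-2\E X_+$, because $\E X_+=\E X_-$. This is at most $-2\E(X-1)_+$. By reflection, for $i=0$ the difference is at most $-2\E(-X-1)_+$.

Let a round consist of a $1$-exchange followed by a $0$-exchange, and let $X_t$ be the variable after $t$ rounds. Put $s_t=\E(|X_t|-1)_+$. By (\ref{eq:convex}), neither $\E(X-1)_+$ nor $\E(-X-1)_+$ ever increases. Hence $\E X_t^2-\E X_{t+1}^2\ge2s_{t+1}$, and
\begin{equation}\label{eq:st}
s_{t+T}\le\frac{\E X_t^2}{2T}.
\end{equation}
This first gives $s_T\le K/(8T)=O(1)$. Since $\E X_T^4\le\E X_0^4\le K^2$, H\"older's inequality yields
\[
\E X_T^2\le(\E|X_T|)^{2/3}(\E X_T^4)^{1/3}=O(K^{2/3}).
\]
A second use of (\ref{eq:st}) gives $s_{2T}\le1/2$ for large $K$. At every later exchange,
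\[
\Pr(X\ge1)\le\E X_+=\E X_-\le\Pr(X\le-1)+\tfrac12,
\]
and so $\Pr(X\ge1)\le3/4$.

Put $\lambda=T/(2K)$ and consider $\E[e^{\lambda X};X\ge2]$. After $2T$ rounds, it is at most $\E e^{\lambda X_0}\le e^{\lambda^2K/8}$ by (\ref{eq:convex}) and Hoeffding's lemma. No exchange increases a positive value, or raises a nonpositive value above $1$. Each later $1$-exchange decreases a positive value with probability at least $1/4$. It therefore multiplies this quantity by at most $1-(1-e^{-\lambda})/4\le e^{-\lambda/8}$. After $3T$ rounds the quantity is at most $e^{-T^2/(32K)}$. The lower tail is bounded in the same way, so
\[
s_{3T}\le2Ke^{-T^2/(32K)}.
\]

Let $Y_\delta$ equal $1$ and $-1$ with probability $\delta$ each, and $0$ otherwise. Clip $X_{3T}$ to $[-1,1]$, and then move the excess probability of the likelier sign to $0$. Each of these operations changes the variable by at most $s_{3T}$ in mean absolute value. Thus there is a $\delta\le1/2$ such that, for all $r$,
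\begin{equation}\label{eq:step1}
\Delta_{r+6T}(X_0)\le\Delta_r(Y_\delta)+4Ke^{-T^2/(32K)}.
\end{equation}

\medskip
\noindent\emph{Step 2: Canceling surplus erasures against unused checks.}
Take new variables $x_0,\dots,x_\ell$, and put $P=\prod_{l=1}^\ell(1+x_l)$. Let $\Psi$ add $x_0P$ times coordinate $m+1$ to coordinate $m$. This takes $\ell+1$ gates.

Under $\nu_{Y_\delta}$, the leading positions at a site include $[m-1]$ and lie in $[m+1]$. Since $\Psi$ is invertible, their mean number is $m$, by Lemma~\ref{lem:lead}a). Hence $X'=Y_{\delta'}$ in (\ref{eq:A2}), where $\delta'\le\Pr(m\notin I'_0)$.

By the same lemma, $\Pr(m\in I_0')$ is the rank density of the row $(1\ \ x_0P)$ on the columns $m$ and $m+1$. The span for this row splits according to the exponent of $x_0$, and within one summand the two columns come from disjoint sets of sites. Therefore $\delta'\le1-\rho_\ell$, where $\rho_\ell$ is the rank density of $(1\ \ P)$ when the two columns are erased independently with probabilities $1-\delta$ and $\delta$. For $\ell=0$, this gives
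\begin{equation}\label{eq:polar}
\delta'\le\delta(1-\delta).
\end{equation}

For $\ell\ge1$, group the sites into the translates of $\{0,1\}^\ell$ by $2\Z^\ell$. The row $(1\ \ P)$ becomes a matrix $(\mathrm{Id}\ \ \hat P)$ in the variables $z_l=x_l^2$, with $2^\ell$ rows and rank density $2^\ell\rho_\ell$. Here
\[
\hat P(h,g)=\prod_lz_l^{\,g_l(1-h_l)},\qquad h,g\in\{0,1\}^\ell.
\]
Substitute $z_l=\tau^{2^l}$ for a new scalar $\tau$. By Lemma~\ref{lem:basic}e),
\begin{equation}\label{eq:sub}
2^\ell\delta'\le\E\big(|\mathcal R|-\rank\hat P_{\mathcal R,\mathcal C}\big),
\end{equation}
where the sets of rows $\mathcal R$ and columns $\mathcal C$ are independent, and each contains every point independently with probability $\delta$. Put $n=\delta2^\ell$.

Fix $\mathcal R$ and a nonzero vector $(\alpha_h)_{h\in\mathcal R}$ over $\F_2(\tau)$. If $\sum_h\alpha_h\hat P(h,g)=0$, then two nonzero terms, indexed by some $h\ne h'$, have the same degree in $\tau$. For a given pair, this prescribes the value of $\sum_l2^lg_l(h_l-h'_l)$, and so determines $g_l$ wherever $h_l\ne h'_l$. Hence any proper subspace of $\F_2(\tau)^{\mathcal R}$ contains at most a fraction
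\[
\omega(\mathcal R)=\sum_{\{h,h'\}\subseteq\mathcal R,\ h\ne h'}2^{-d_{\rm H}(h,h')}
\]
of the $2^\ell$ columns, where $d_{\rm H}$ is the Hamming distance. Moreover,
\[
\E\omega(\mathcal R)\le\tfrac12\delta^22^\ell(3/2)^\ell=\tfrac12n^2(3/4)^\ell.
\]

Given $|\mathcal C|$, reveal the columns of $\mathcal C$ in random order. The next column is uniform among those not yet chosen, and the chosen ones lie in the current span. So, while this span is proper, the next column falls into it with probability at most $\omega(\mathcal R)$. It follows that
\[
\E\big(\min\{|\mathcal R|,|\mathcal C|\}-\rank\hat P_{\mathcal R,\mathcal C}\big)\le n\,\E\omega(\mathcal R).
\]
Also, $|\mathcal R|-|\mathcal C|$ has mean zero and variance at most $2n$, so $\E(|\mathcal R|-|\mathcal C|)_+\le\sqrt{n/2}$. Now (\ref{eq:sub}) gives
\[
\delta'\le\delta\left((2n)^{-1/2}+\tfrac12n^2(3/4)^\ell\right).
\]
For $0<\delta\le2^{-15}$, choose $\ell=\lceil1.1\log_2(1/\delta)\rceil$. Then $\delta^{-0.1}\le n\le2\delta^{-0.1}$ and $(3/4)^\ell\le\delta^{0.45}$, and so
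\begin{equation}\label{eq:power}
\delta'\le\delta^{1.05}\big(2^{-1/2}+2\delta^{0.2}\big)\le\delta^{1.05}.
\end{equation}
This step uses at most $1.25\log_2(1/\delta)$ gates.

A bounded number of steps (\ref{eq:polar}) gives $\delta\le2^{-15}$. Then apply (\ref{eq:power}) as long as $\delta>2^{-T}$. The values of $\log_2(1/\delta)$ at these steps are below $T$ and grow by a factor of at least $1.05$, so their sum is at most $21T$. Together with Step~1, at most $33T+O(1)\le L/2$ gates are used. By (\ref{eq:A1}) and (\ref{eq:step1}), there is an $m\times q$ matrix $\Phi$ with a plain circuit of at most $L/2$ gates and
\begin{equation}\label{eq:Phi}
\rho(\Phi,\nu_{X_0})\ge m-e^{-\Omega(K)}.
\end{equation}

\medskip
\noindent\emph{Step 3: Construction of $A$.}
Let $S$ now be a $K\times K$ matrix whose first $L$ rows vanish on $\mathcal K_2$, whose next $L$ rows vanish on $\mathcal K_1$, and whose other entries are new scalars. With a diagonal matrix $\Gamma$ of new scalars, put
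\[
A=\begin{pmatrix}\mathrm{Id}_{2L}&0\\0&\Phi\end{pmatrix}\Gamma S.
\]
This matrix has the form required in Lemma~\ref{lem:sim}.

Call $I\subseteq[K]$ \emph{good} if it has at least $L$ elements in each of $\mathcal K_1$ and $\mathcal K_2$. For $\varepsilon\ge\beta/2$, Hoeffding's inequality shows that the erased set at a site is good with probability $1-e^{-\Omega(K)}$. For good $I$, the first $|I|$ rows of $S$ can be matched to the columns in $I$ through nonzero entries. These entries are distinct indeterminates, so the corresponding minor is nonzero. This proves the claim about the first $2L$ rows.

It also shows that the span of the columns in a good $I$ has leading positions $[|I|]$. At $\varepsilon=J/K$, the variable $|I|-2L$ has the law of $m+X_0$. Lemma~\ref{lem:lead}b), Lemma~\ref{lem:basic}d), and (\ref{eq:Phi}) give
\[
\rho(A,J/K)\ge2L+\rho(\Phi,\nu_{X_0})-K\Pr(I\text{ is not good})\ge J-e^{-\Omega(K)}.
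\]
The lemma follows.

\section*{Appendix~B}
\subsection*{Proof of Theorem~\ref{th:kernel}}

Take $L$ and $A$ from Lemma~\ref{lem:A}, and denote the variables of $A$ by $y$. Let $\ell$ be the largest integer such that $3\ell+1\le L/2$ and $e^{-c_1K}\le2^{-10\ell}$. Then $\ell=\Omega(K)$ and $\ell\le K$. Put
\[
\gamma=2^{-\ell/4},\qquad\varepsilon=J/K-\gamma.
\]
For large $K$ we have $\varepsilon\ge\beta/2$. By monotonicity, $\kappa(A,\varepsilon)\le2^{-10\ell}$.

\medskip
\noindent\emph{Step 1: A row that spreads every sparse vector.}
Take new variables $\xi_{jk}$, $z_j$, $z'_j$, and let $\xi_j=(\xi_{j1},\dots,\xi_{jK})$. Define the rows
\[
F_0=\xi_0,\qquad F_j=\xi_j+(1+z_j)F_{j-1}\quad(1\le j\le\ell),\qquad f=F_\ell\prod_{j=1}^\ell(1+z'_j).
\]
The row $f$ is computed with $\ell+1$ input gates and $2\ell$ shift gates. The weight of a vector of binary Laurent polynomials is its total number of terms.

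We claim that $v\ne0$ and $F_jv=0$ imply that $v$ has weight at least $2^{j+1}$. This is clear for $j=0$. For $j\ge1$, it suffices to find two disjoint nonzero parts of $v$ that are annihilated by $F_{j-1}$.
\begin{itemize}
\item Suppose that $v$ has terms of different degrees in $z_j$. Its part of highest degree is annihilated by $F_{j-1}$. Its part of lowest degree is annihilated by $\xi_j+F_{j-1}$. Within the latter, the part of lowest total degree in $\xi_{j1},\dots,\xi_{jK}$ is annihilated by $F_{j-1}$.
\item Otherwise, $F_{j-1}v=0$ and $\xi_jv=0$. The second equation forces $v$ to involve at least two different monomials in $\xi_{j1},\dots,\xi_{jK}$. The part of $v$ belonging to each such monomial is annihilated by $F_{j-1}$.
\end{itemize}
This proves the claim. In the same way, taking the highest and lowest parts in each $z'_j$ shows that a nonzero multiple of $\prod_j(1+z_j')$ has at least $2^\ell$ terms. Consequently,
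\begin{equation}\label{eq:spread}
0<\operatorname{wt}(v)\le2^\ell\quad\Longrightarrow\quad\operatorname{wt}(fv)\ge2^\ell.
\end{equation}

\medskip
\noindent\emph{Step 2: Adding this row to $A$.}
Let $U$ be the span of all erased columns of $A$, and let $b_i$ be the probability that $(i,0)$ is not a leading position of $U$. By Lemma~\ref{lem:lead}a),
\[
\sum_{i=1}^Jb_i=J-\rho(A,\varepsilon)\ge K\gamma,\qquad\sum_{i\le2L}b_i\le e^{-c_1K}\le\gamma.
\]
So we can fix $i>2L$ with $b_i\ge\gamma$. Let $e_i$ be the $i$-th unit column, let $\tau$ be a new scalar, and put
\[
B=A+\tau e_if.
\]
The last $J-2L$ rows of $B$ are computed with at most $L$ gates. By Lemma~\ref{lem:sim}, it suffices to bound $\kappa(B,\varepsilon)$.

Write the sites as $(g,h)$, where $g$ is the exponent of $y$ and $h$ is the exponent of the variables of $f$. The matrix $A$ acts separately on each slice with fixed $h$, and different slices have independent erasures. Let $U^h$ be the copy of $U$ in slice $h$. We use two properties of a site.
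\begin{itemize}
\item The site $(g,h)$ is a \emph{hole} if $(i,g)$ is not a leading position of $U^h$. This has probability at least $\gamma$.
\item The site $(g,h)$ is \emph{occupied} if $g$ is the lexicographically first site of some nonzero finite dependency among the erased columns of $A$ in slice $h$.
\end{itemize}
A site is occupied with probability at most $\kappa(A,\varepsilon)\le2^{-10\ell}$. Indeed, dependencies with distinct first sites are linearly independent. Counting those of diameter at most $r$ in a growing cube, and then letting $r\to\infty$, gives the bound. For fixed $g$, the pairs of indicators of the two properties are independent and identically distributed over $h$.

Consider the kernel of $B$ on the erased positions in a product of cubes $\Lambda\times\Lambda'$. It has a basis of vectors that are polynomial in $\tau$ and whose constant terms are linearly independent: take a basis of the module of all kernel vectors that are polynomial in $\tau$. For such a vector $v+\tau v'+\cdots$, the coefficients of $\tau^0$ and $\tau^1$ give $Av=0$ and $e_ifv=Av'$. Hence the dimension of the kernel is at most that of the space $Z$ of vectors $v$ on the same erased positions such that
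\[
Av=0\qquad\text{and}\qquad e_i(fv)^h\in U^h\ \text{ for every slice }h.
\]

Let $0\ne v\in Z$, let $g$ be the first exponent of $y$ that occurs in $v$, and let $v_g$ be the coefficient of $y^g$. The first condition shows that $v_g$ is supported on occupied sites $(g,h)$. Since $f$ does not involve $y$, the polynomial $fv$ has no exponent of $y$ before $g$, and its coefficient of $y^g$ is $fv_g$. The second condition then shows that $fv_g$ vanishes at all holes $(g,h)$. Let $Z_g$ be the space of vectors on $\Lambda'\times[K]$ with these two properties. Filtering $Z$ by $g$ gives
\begin{equation}\label{eq:filter}
\dim Z\le\sum_{g\in\Lambda}\dim Z_g.
\end{equation}

\medskip
\noindent\emph{Step 3: Counting clusters.}
Fix $g$ and drop it from the notation for sites. Let $D$ consist of $0$ and all exponents occurring in $f$, so that $|D|\le K2^{2\ell+1}$. Call $h$ and $h'$ adjacent if $h+D$ meets $h'+D$. A site has at most $|D|^2$ neighbors. A \emph{cluster} is a connected component of the occupied sites.

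Put $n=\lceil2^{\ell/2}\rceil$. A cluster is \emph{bad} if it has at least $n$ sites, or if it supports a nonzero binary vector $v$ such that $fv$ vanishes at all holes. Vectors on different clusters have images under $f$ with disjoint supports, and the equations defining $Z_g$ are binary. Hence $Z_g$ is supported on bad clusters. By (\ref{eq:filter}) and Lemma~\ref{lem:basic}a),
\[
\kappa(B,\varepsilon)\le K\Pr(0\text{ lies in a bad cluster}).
\]

A connected set of $n$ sites containing $0$ is traversed by a walk of $2(n-1)$ steps from $0$, so there are at most $|D|^{4n}$ such sets. For large $K$ we have $|D|^4\le2^{9\ell}$. The cluster of $0$ therefore has at least $n$ sites with probability at most $(2^{9\ell}2^{-10\ell})^n=2^{-\ell n}$.

Now condition on the set of occupied sites, and suppose that the cluster of $0$ has fewer than $n$ sites. The unoccupied sites are holes independently, each with probability at least $\gamma-2^{-10\ell}\ge\gamma/2$. The cluster supports fewer than $2^{Kn}$ nonzero binary vectors $v$, each of weight at most $Kn\le2^\ell$. By (\ref{eq:spread}), the support of $fv$ has at least $2^\ell$ sites. Since $0\in D$, every occupied site of this support belongs to the cluster, so at least $2^{\ell-1}$ of its sites are unoccupied. The probability that none of them is a hole is at most $\exp(-\gamma2^\ell/4)$.

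Combining the two cases, for large $K$ we obtain
\[
\kappa(G,\varepsilon)\le\kappa(B,\varepsilon)\le K\left(2^{-\ell n}+2^{Kn}\exp\big(-2^{3\ell/4}/4\big)\right)\le\exp\big(-2^{\ell/2}\big)=\exp(-\gamma^{-2}),
\]
which proves the theorem.

\begin{thebibliography}{99}

\bibitem{gallager}
R.~G. Gallager, \emph{Low-Density Parity-Check Codes}. Cambridge, MA: MIT Press, 1963.

\bibitem{sason}
I.~Sason and R.~Urbanke, ``Parity-check density versus performance of binary linear block codes over memoryless symmetric channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~7, 2003.

\bibitem{bocharova}
I.~E. Bocharova, B.~D. Kudryashov, V.~Skachek, E.~Rosnes, and {\O}.~Ytrehus, ``ML and near-ML decoding of LDPC codes over the BEC: Bounds and decoding algorithms,'' arXiv:1709.01455, 2017.

\bibitem{fossorier}
M.~P.~C. Fossorier, ``Quasi-cyclic low-density parity-check codes from circulant permutation matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~8, 2004.

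\bibitem{kru}
S.~Kudekar, T.~Richardson, and R.~Urbanke, ``Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, 2011.

\bibitem{mackay}
D.~J.~C. MacKay and M.~C. Davey, ``Evaluation of Gallager codes for short block length and high rate applications,'' in \emph{Codes, Systems, and Graphical Models}. New York: Springer, 2001.

\bibitem{smarandache}
R.~Smarandache and P.~O. Vontobel, ``Quasi-cyclic LDPC codes: Influence of proto- and Tanner-graph structure on minimum Hamming distance upper bounds,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~2, 2012.

\bibitem{rm}
S.~Kudekar, S.~Kumar, M.~Mondelli, H.~D. Pfister, E.~\c{S}a\c{s}o\u{g}lu, and R.~Urbanke, ``Reed--Muller codes achieve capacity on erasure channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.

\bibitem{cunche}
M.~Cunche, V.~Savin, and V.~Roca, ``Analysis of quasi-cyclic LDPC codes under ML decoding over the erasure channel,'' arXiv:1004.5217, 2010.

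\bibitem{achlioptas}
D.~Achlioptas, H.~Hassani, W.~Liu, and R.~Urbanke, ``Time-invariant LDPC convolutional codes,'' arXiv:1702.04539, 2017.

\bibitem{kasai}
K.~Kasai, ``CPM-LDPC codes attaining the minimum-distance bound,'' arXiv:2609.16836, 2026.

\bibitem{elek}
G.~Elek, ``The rank of finitely generated modules over group algebras,'' \emph{Proc. Amer. Math. Soc.}, vol.~131, 2003.

\bibitem{valiant}
L.~G. Valiant, ``Completeness classes in algebra,'' in \emph{Proc. 11th ACM Symp. Theory of Computing}, 1979.

\bibitem{cybenko}
G.~Cybenko, ``Dynamic load balancing for distributed memory multiprocessors,'' \emph{J. Parallel Distrib. Comput.}, vol.~7, 1989.

\bibitem{arikan}
E.~Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, 2009.

\bibitem{mvv}
K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani, ``Matching is as easy as matrix inversion,'' \emph{Combinatorica}, vol.~7, 1987.

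\bibitem{kovalev}
A.~A. Kovalev and L.~P. Pryadko, ``Fault tolerance of quantum low-density parity check codes with sublinear distance scaling,'' \emph{Phys. Rev. A}, vol.~87, 020304, 2013.

\bibitem{dfr}
T.~Downarowicz, B.~Frej, and P.-P. Romagnoli, ``Shearer's inequality and infimum rule for Shannon entropy and topological entropy,'' in \emph{Dynamics and Numbers}, Contemp. Math., vol.~669, 2016.

\bibitem{mcdiarmid}
C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989.

\end{thebibliography}
\end{document}
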